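\documentclass[a4paper,11pt,aps,pra,notitlepage,tightenlines]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator*{\opt}{opt}
\newcommand{\E}{\mathsf{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}

\begin{document}

\title{\LARGE Duality of quantum conditional entropies with a continuum of R\'enyi orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The duality between Petz and sandwiched conditional R\'enyi entropies is known to extend to a three-parameter family, each member of which involves a single R\'enyi order on classical states. Classical conditional entropies are far more numerous: they are generated by quantities $H_{t,\tau}$, where $\tau$ is a probability measure on the orders. For finite-dimensional systems, we prove an explicit duality relation for a family with three real parameters and two measures, which contains the three-parameter relation. We then determine exactly when two conditional entropies $H_{t,\tau}$ and $H_{t',\tau'}$ have mutually dual, additive and monotone quantum extensions. This happens if and only if $t+t'=0$ and the measures obey an explicit convex-order condition. The existence part of this classification is not constructive. Every dual pair satisfies an entropic uncertainty relation.
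\end{abstract}

\maketitle

\section{Introduction}

A duality relation expresses the uncertainty about a system $A$ given $B$ through the uncertainty about $A$ given a purifying system $C$. Such relations were first found within the non-optimized Petz entropies~\cite{TCR} and within the optimized sandwiched entropies~\cite{MDSFT,Beigi}. Tomamichel, Berta and Hayashi~\cite{TBH} then linked the optimized Petz entropy to the non-optimized sandwiched entropy: for pure $\rho_{ABC}$,
\begin{equation}
H^{\uparrow}_{\alpha}(A|B)_\rho+\widetilde H^{\downarrow}_{1/\alpha}(A|C)_\rho=0. \label{eq:tbh}
\end{equation}

Rubboli, Goodarzi and Tomamichel~\cite{RGT} placed all three relations in one family $H^\lambda_{\alpha,z}$ that is closed under duality. Goodarzi, Bao and Tomamichel~\cite{GBT} showed that its data-processing region is sharp and that there are no further dualities inside it. In another direction, Bergh, Gao and Rahaman~\cite{BGR} extended duality relations to subalgebras of von Neumann algebras.

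The classical theory has meanwhile outgrown this family. Rubboli, Haapasalo and Tomamichel~\cite{RHT} proved that every classical conditional entropy is a mixture of the quantities
\begin{equation}
H_{t,\tau}(X|Y)_P=\frac1t\log\sum_yP(y)\exp\big(tH_\tau(P_{X|y})\big),\qquad H_\tau:=\int_{[0,\infty]}H_\alpha\dd\tau(\alpha), \label{eq:classical}
\end{equation}
and their limits. Here $H_\alpha$ is the R\'enyi entropy and $\tau$ is a probability measure. On classical states, $H^\lambda_{\alpha,z}$ only produces point measures $\tau=\delta_\alpha$.

We extend~\eqref{eq:tbh} to this larger setting in two steps. Theorem~\ref{thm:dual} is an explicit duality for an infinite-dimensional family. Its members are additive and monotone when their three real parameters lie in $[0,1]^3$ or $[-1,0]^3$ (Theorem~\ref{thm:entropy}). Theorem~\ref{thm:class} then decides, for any two conditional entropies of the form~\eqref{eq:classical}, whether they have dual quantum extensions of any kind. Its existence half uses a fixed-point theorem and gives no formula. We do not classify the dual pairs among mixtures of~\eqref{eq:classical}.

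All systems are finite-dimensional and logarithms are natural. Functions of positive operators are taken on the support, so $X^0$ is the support projector. We write $\|X\|_z=(\tr|X|^z)^{1/z}$ for $z\in(0,\infty]$ and $\|X\|=\|X\|_\infty$. The marginals of a vector $\chi$ are denoted by $\chi_B$, $\chi_{AB}$ and so on. Finally, $u_d$ is the uniform state of rank $d$, and $\Phi_d$ is a maximally entangled unit vector of Schmidt rank $d$.

\section{Classical and Quantum Conditional Entropies}

For a random variable $Z$ with finitely many values, let $\E_t[Z]=\frac1t\log\mathbb E\exp(tZ)$. At $t=-\infty,0,\infty$ this means the minimum, the mean and the maximum. The functional $\E_t$ is monotone, is additive for independent variables, and can be evaluated by iterated conditioning. It satisfies $\E_t[-Z]=-\E_{-t}[Z]$ and increases strictly with $t$ unless $Z$ is constant. We read~\eqref{eq:classical} as $\E_t[H_\tau(P_{X|Y})]$ for all $t\in[-\infty,\infty]$. The pair $(t,\tau)$ is \emph{admissible} if $H_{t,\tau}(X|Y)_P\le H_\tau(P_X)$ for all $P$, which is equivalent to data processing on $Y$.

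In the quantum case we use the axioms of Gour, Wilde, Brandsen and Geng~\cite{GWBG}, in a form that treats $B$ and $C$ symmetrically. For an operator $V:AR\to A'F$, write
\[
V=\sum_{k,j}V_{kj}\otimes|k\rangle_F\langle j|_R,\qquad V^\Gamma=\sum_{k,j}V_{kj}\otimes|j\rangle_R\langle k|_F .
\]
Let $\psi\in A\otimes BR\otimes C$ and $\psi'\in A'\otimes B\otimes CF$ be unit vectors. We call $V$ a \emph{transfer of cost $\gamma$} from $\psi$ to $\psi'$ if
\[
\psi'=V\psi,\qquad\|V\|\le1,\qquad\|V^\Gamma\|^2\le\gamma .
\]
Since $V$ preserves the norm of $\psi$, we have $V^\dagger\psi'=\psi$ and $\psi_{BC}=\psi'_{BC}$. Thus $V^\dagger$ is a transfer of the same cost, with the roles of $B$ and $C$ exchanged.

A \emph{quantum conditional entropy} is a real function $H$ of bipartite states that is invariant under local isometries, is additive on tensor products, and satisfies
\begin{equation}
H(A|BR)_\psi\le H(A'|B)_{\psi'}+\log\gamma \label{eq:mono}
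\end{equation}
for every transfer of cost $\gamma$. Appendix~\ref{app} shows that this is equivalent to the definition in~\cite{GWBG}. Channels on the side information and sub-unital channels on $A$, including those controlled by the side information, are transfers of cost one. Hence~\eqref{eq:mono} includes the data-processing inequality of~\cite{RGT}.

The \emph{dual} of $H$ is defined by $\widehat H(A|C)_\psi=-H(A|B)_\psi$ for pure $\psi$. Reversing transfers shows that it is again a quantum conditional entropy.

\section{Duality Relations}

The entropies in~\cite{TBH,RGT} are built from $\rho_{AB}$ and the marginal $\rho_B$. We replace the marginal by an operator that depends on many R\'enyi orders. A \emph{weight} is a finite Borel measure $\mu$ on $[0,1]$ with $\int\alpha\dd\mu=1$, and we put $m(\mu)=\int(1-\alpha)\dd\mu$.

For $X,Y\ge0$ with $\operatorname{supp}Y\subseteq\operatorname{supp}X$ and real $\alpha$, let $X\#_\alpha Y=X^{1/2}(X^{-1/2}YX^{-1/2})^\alpha X^{1/2}$. For $\alpha\in[0,1]$, this is monotone in both arguments, and $\mathcal M(X\#_\alpha Y)\le\mathcal M(X)\#_\alpha\mathcal M(Y)$ for completely positive $\mathcal M$~\cite{Ando}. (The case $\alpha=0$ is the limit $\alpha\downarrow0$.) The equation in the next lemma is modeled on those for the Karcher mean and the power means of Lim and P\'alfia~\cite{LP}.

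\begin{lemma}\label{lm:mean}
For every weight $\mu$ and state $\rho_{AB}$, there is a unique $M=G_\mu(A|B)_\rho\ge0$ with the same support as $\rho_B$ such that
\begin{equation}
L_\rho(M):=\int\log\tr_A\big\{(M^{-1/2}\rho_{AB}M^{-1/2})^\alpha\big\}\dd\mu(\alpha)=0. \label{eq:mean}
\end{equation}
It is multiplicative on tensor products, and every transfer of cost $\gamma$ satisfies
\begin{equation}
\tr_RG_\mu(A|BR)_\psi\le\gamma^{m(\mu)}\,G_\mu(A'|B)_{\psi'}. \label{eq:meanmono}
\end{equation}
\end{lemma}

\begin{proof}
Fix a transfer, and put $\rho=\psi_{ABR}$, $\rho'=\psi'_{A'B}$ and $\mathcal M=\tr_F\{V\cdot V^\dagger\}$. For every $M\ge0$ on $BR$,
\[
\mathcal M(1_A\otimes M)\le\gamma\,1_{A'}\otimes\tr_RM .
\]
Indeed, for $M=|x\rangle\langle x|$ with $x=\sum_jx_j\otimes|j\rangle$, the left side is $JV^\Gamma(V^\Gamma)^\dagger J^\dagger$, where $J=\sum_j|x_j\rangle\langle j|$ and $JJ^\dagger=\tr_RM$.

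Let $M$ and $M'$ have the supports of $\rho_{BR}$ and $\rho'_B$, with $\tr_RM\le M'$. Set $P_\alpha=\tr_A\{(1\otimes M)\#_\alpha\rho\}$ and $P'_\alpha=\tr_{A'}\{(1\otimes M')\#_\alpha\rho'\}$. The operator $(1\otimes M)\#_\alpha\rho$ has the support of $\rho$, on which $V^\dagger V$ acts as the identity. Therefore
\[
\tr_RP_\alpha=\tr_{A'}\mathcal M\big((1\otimes M)\#_\alpha\rho\big)\le\gamma^{1-\alpha}P'_\alpha ,
\]
and so $\tr_R(M\#_\epsilon P_\alpha)\le M'\#_\epsilon(\gamma^{1-\alpha}P'_\alpha)$ for $0<\epsilon<1$. Moreover,
\[
S_\rho(M):=M^{1/2}L_\rho(M)M^{1/2}=\int\lim_{\epsilon\downarrow0}\frac{M\#_\epsilon P_\alpha-M}{\epsilon}\dd\mu(\alpha).
\]
Hence every vector $y$ with $\langle y|\tr_RM|y\rangle=\langle y|M'|y\rangle=1$ satisfies
\begin{equation}
\langle y|\tr_RS_\rho(M)|y\rangle\le\langle y|S_{\rho'}(M')|y\rangle+m(\mu)\log\gamma. \label{eq:touch}
\end{equation}
Note also that $L_\rho(\lambda M)=L_\rho(M)-\log\lambda$ on the support, because $\int\alpha\dd\mu=1$.

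Now let $M$ and $M'$ be any solutions of~\eqref{eq:mean} for $\rho$ and $\rho'$, and let $\lambda$ be minimal with $\tr_RM\le\lambda M'$. Then~\eqref{eq:touch} applies to $M$ and $\lambda M'$ for some $y$, and gives $0\le-\log\lambda+m(\mu)\log\gamma$. This proves~\eqref{eq:meanmono}. The case $V=1$ proves uniqueness. Multiplicativity follows, since a product of solutions is a solution.

For existence, restrict $B$ to the support of $\rho_B$ and let $g(K)=L_\rho(\exp K)$ for Hermitian $K$. This map is continuous, as the operator raised to the power $\alpha$ has constant rank. Fix $\ell>\|g(0)\|$. If $\|K\|=\ell$, then $K$ has a unit eigenvector $y$ with eigenvalue $\pm\ell$. Applying~\eqref{eq:touch} with $V=1$ to $\exp K\le\exp(\ell)1$ or to $\exp(-\ell)1\le\exp K$, with $y$ rescaled, gives
\[
\pm\langle y|g(K)|y\rangle\le\|g(0)\|-\ell<0 .
\]
So $g(K)$ is not a positive multiple of $K$. By Brouwer's theorem, the map $K\mapsto K+g(K)$ followed by the radial retraction onto $\{\|K\|\le\ell\}$ has a fixed point. We have just excluded that the retraction acts nontrivially there, so $g(K)=0$.
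\end{proof}

The corresponding operator on a purifying system can be computed from $\rho_{AB}$ alone. The key step is the Schmidt-decomposition identity used in~\cite{TBH}.

\begin{lemma}\label{lm:compl}
For every weight $\nu$ and state $\rho_{AB}$, there is a unique $\Omega=\Omega_\nu(A|B)_\rho\ge0$ with the same support as $\rho_{AB}$ such that
\begin{equation}
\int\log\big(\Omega^{1/2}\,\Omega_B^{\alpha-1}\,\Omega^{1/2}\big)\dd\nu(\alpha)=0. \label{eq:compl}
\end{equation}
If $\psi\in ABC$ purifies $\rho_{AB}$ and $N=G_\nu(A|C)_\psi$, then $(N^{-q/2}\psi)_{AB}=\rho_{AB}\#_q\Omega$ for all real $q$.
\end{lemma}

\begin{proof}
Let $N\ge0$ be any operator with the support of $\psi_C$. Identify the supports of $\psi_C$ and $\rho_{AB}$ through Schmidt bases. Then
\[
(N^{-q/2}\psi)_{AB}=\rho_{AB}^{1/2}(N^T)^{-q}\rho_{AB}^{1/2}.
\]
Put $\phi=N^{-1/2}\psi$ and $\Omega=\phi_{AB}$. The case $q=1$ shows that $N\mapsto\Omega$ is a bijection onto the positive operators with the support of $\rho_{AB}$. It also shows that the right side above is $\rho_{AB}\#_q\Omega$.

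The Schmidt decomposition across $AC{:}B$ gives $\phi_{AC}^{(\alpha-1)/2}\phi=\Omega_B^{(\alpha-1)/2}\phi$. Taking marginals on $C$ yields
\[
\tr_A\big\{(N^{-1/2}\psi_{AC}N^{-1/2})^\alpha\big\}=\big(\Omega^{1/2}\Omega_B^{\alpha-1}\Omega^{1/2}\big)^T .
\]
Here the supports are identified through Schmidt bases of $\phi$, which do not depend on $\alpha$. Thus $N$ solves~\eqref{eq:mean} for $\nu$ and $\psi_{AC}$ if and only if $\Omega$ solves~\eqref{eq:compl}. Lemma~\ref{lm:mean} completes the proof.
\end{proof}

Let $\pi=(s,p,q,\mu,\nu)$ consist of three real numbers and two weights such that
\begin{equation}
b:=s-p\le1,\qquad c:=q-s\le1,\qquad\kappa:=s+p\,m(\mu)+q\,m(\nu)\ne0. \label{eq:range}
\end{equation}
With $M=G_\mu(A|B)_\rho$ and $T=\rho_{AB}\#_q\,\Omega_\nu(A|B)_\rho$, we define
\begin{equation}
H_\pi(A|B)_\rho:=\frac1\kappa\log\opt_{\sigma_B}\big\|T^{1/2}M^{p/2}\sigma_B^{\,b}M^{p/2}T^{1/2}\big\|_{\frac1{1-c}} . \label{eq:def}
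\end{equation}
The optimization runs over states with the support of $\rho_B$. Throughout, $\opt$ is a supremum if the exponent of the variable is nonnegative and an infimum otherwise. We can now state the first main result.

\begin{theorem}\label{thm:dual}
Let $\pi=(s,p,q,\mu,\nu)$ satisfy~\eqref{eq:range}. Then so does $\hat\pi=(-s,-q,-p,\nu,\mu)$, and for every pure $\rho_{ABC}$,
\[
H_\pi(A|B)_\rho+H_{\hat\pi}(A|C)_\rho=0 .
\]
\end{theorem}

\begin{proof}
Passing to $\hat\pi$ exchanges $b$ with $c$ and changes the sign of $\kappa$. We follow the minimax approach of~\cite{MDSFT,Beigi}. Restrict $B$ and $C$ to the supports of the marginals. For $W\ge0$ and $c\le1$, the H\"older and reverse H\"older inequalities give
\begin{equation}
\|W\|_{\frac1{1-c}}=\opt_\omega\tr\{W\omega^c\}, \label{eq:holder}
\end{equation}
where $\omega$ runs over invertible states. If $W>0$ and $0\ne c<1$, the unique optimizer is $\omega\propto W^{1/(1-c)}$.

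Let $\rho=|\psi\rangle\langle\psi|$, $N=G_\nu(A|C)_\rho$ and $\chi=M^{p/2}N^{-q/2}\psi$. By Lemma~\ref{lm:compl}, the operator in~\eqref{eq:def} has the same nonzero eigenvalues as $(\sigma^{b/2}\chi)_{AB}$, and hence as $(\sigma^{b/2}\chi)_C$. Thus $\kappa H_\pi(A|B)_\rho=\log\Theta$, where
\begin{equation}
\Theta=\opt_{\sigma_B}\big\|(\sigma^{b/2}\chi)_C\big\|_{\frac1{1-c}}=\opt_{\sigma_B}\opt_{\omega_C}\,\langle\chi|\sigma^b\otimes\omega^c|\chi\rangle. \label{eq:theta}
\end{equation}
The same computation for $-\kappa H_{\hat\pi}(A|C)_\rho$ produces the same vector $\chi$, with the two optimizations in the opposite order.

The order is immaterial if $bc\ge0$, so suppose by symmetry that $b>0>c$. Allowing traces at most one changes neither value. The objective is then bilinear in $\sigma^b$ and $\omega^c$, which range over the convex sets $\{X>0:\tr X^{1/b}\le1\}$ and $\{X>0:\tr X^{1/c}\le1\}$. The first set may be replaced by its compact closure, since the infimum over $\omega$ is continuous in $\sigma^b$ by~\eqref{eq:holder}. Sion's minimax theorem~\cite{Sion} now exchanges the optimizations.
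\end{proof}

For $\mu=\nu=\delta_1$ we have $M=\rho_B$, $T=\rho_{AB}^{1-q}$ and $\kappa=s$. The choice
\[
(s,p,q)=\Big(\frac{1-\alpha}z,\ \frac{(1-\lambda)(1-\alpha)}z,\ 1-\frac\alpha z\Big)
\]
then gives $H^\lambda_{\alpha,z}$ and its duality; a linear parametrization of that family also appears in~\cite{RGT}. The choice $(1-\alpha,0,1-\alpha)$ gives~\eqref{eq:tbh} for all $\alpha\in(0,1)\cup(1,\infty)$. Since $\Omega$ depends only on the support of $\rho_{AB}$, the general $H_\pi$, like the Hartley entropy, need not be continuous in the state.

\section{Data Processing and Additivity}

Let $\sigma$ and $\omega$ be states with the supports of $\chi_B$ and $\chi_C$, and let $\theta>0$. We say that $(\sigma,\omega,\theta)$ \emph{balances} $\chi$ if the vector
\[
\phi=\theta^{-1/2}\sigma^{b/2}\omega^{c/2}\chi\qquad\text{has marginals}\qquad\phi_B=\sigma,\quad\phi_C=\omega .
\]
Fixed-point equations for optimizers were used in~\cite{RGT} to prove additivity. Here they yield monotonicity as well. We call $(s,p,q)$ \emph{generic} if it lies in $(0,1)^3$ and $bc\ne0$.

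\begin{lemma}\label{lm:balance}
For fixed $\psi$, $M$ and $N$, the number $\log\Theta$ in~\eqref{eq:theta} is continuous in $(s,p,q)\in[0,1]^3$. For generic parameters, some triple $(\sigma,\omega,\Theta)$ balances $\chi$.
\end{lemma}

\begin{proof}
Treat $b,c\le1$ and $p,q$ as independent variables. By the first expression in~\eqref{eq:theta}, $\log\Theta$ is Lipschitz in $c$ and $q$, with constants $\log|C|$ and $\|\log N\|$. Exchanging the optimizations gives the analogous bounds in $b$ and $p$.

For generic parameters, $0<|b|,|c|<1$ and $b+c<1$. After exchanging $B$ and $C$ if necessary, either $b<0$ or $b,c>0$. We claim that the outer optimum is attained at an invertible $\sigma$. If $b<0$, the objective is at least a constant times $\tr\{\sigma^b\chi_B\}$, which diverges at the boundary. If $b,c>0$, take a maximizer $(\sigma,\omega)$ among all states, and let $Q$ project onto $\ker\sigma$. Mixing both states with a fraction $\epsilon$ of the uniform state gives a value of at least
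\[
(1-\epsilon)^{b+c}\,\Theta+\epsilon^{b+c}|B|^{-b}|C|^{-c}\tr\{Q\chi_B\}.
\]
As $b+c<1$, this exceeds $\Theta$ for small $\epsilon$ unless $Q=0$.

Let $\omega$ be the inner optimizer for this $\sigma$. Its explicit form, given after~\eqref{eq:holder}, says that $\phi_C=\omega$. Consider $\sigma'\mapsto\langle\chi|\sigma'^b\otimes\omega^c|\chi\rangle$ and the outer objective. Both are smooth, they agree at $\sigma$, and one dominates the other. Hence $\sigma$ is a critical point of the former on the set of states. That function is concave for $b>0$ and convex for $b<0$, so $\sigma$ is its optimizer. The explicit form of the optimizer now gives $\phi_B=\sigma$.
\end{proof}

The next lemma uses complex interpolation, as do~\cite{Beigi,RGT}. Its corner $s=p=q=1$ is a variant of the operator form of weak monotonicity due to Lin, Kim and Hsieh~\cite{LKH}.

\begin{lemma}\label{lm:interp}
Let $(s,p,q)\in[0,1]^3$, and let $V$ be a transfer of cost $\gamma$ from $\psi$ to $\psi'$. Let $M,N,M',N'\ge0$ have the supports of $\psi_{BR},\psi_C,\psi'_B,\psi'_{CF}$, with $\tr_RM\le M'$ and $\tr_FN'\le N$. If $(\sigma,\omega,\theta)$ balances $M^{p/2}N^{-q/2}\psi$ and $(\sigma',\omega',\theta')$ balances $M'^{p/2}N'^{-q/2}\psi'$, then $\theta\le\gamma^s\theta'$.
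\end{lemma}

\begin{proof}
We first show that
\begin{equation}
\big\|\sigma^{\frac{1-p}2}M^{\frac p2}M'^{-\frac p2}\sigma'^{\frac p2}\big\|_2\le1,\qquad
\big\|\omega^{\frac q2}N^{-\frac q2}N'^{\frac q2}\omega'^{\frac{1-q}2}\big\|_2\le1, \label{eq:hs}
\end{equation}
with norms taken on $BR$ and $CF$. The first operator is analytic in $p$ and bounded on the strip $0\le\operatorname{Re}p\le1$. For $\operatorname{Re}p=0$, its norm is at most $\|\sigma^{1/2}\|_2=1$. For $\operatorname{Re}p=1$, put $K=M'^{-p/2}\sigma'^{p/2}$. The squared norm is then at most $\tr\{K^\dagger(\tr_RM)K\}\le\tr\{K^\dagger M'K\}=1$. The three-lines theorem gives the first bound. The second follows in the same way after taking the adjoint.

Let $\phi$ and $\phi'$ be the two balanced vectors. For complex $z$, put
\[
\sA=\sigma^{\frac{z-p}2}M^{\frac p2}M'^{-\frac p2}\sigma'^{\frac{p-z}2},\qquad
\sB=\omega^{\frac{q-z}2}N^{-\frac q2}N'^{\frac q2}\omega'^{\frac{z-q}2},\qquad
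f(z)=\langle\phi|\sA V^\dagger\sB|\phi'\rangle .
\]
Operators on $B$ or on $C$ commute with $V^\dagger$, and $V^\dagger\psi'=\psi$. Hence $f(s)=\sqrt{\theta/\theta'}$.

For $\operatorname{Re}z=0$, the marginals $\phi_{BR}=\sigma$ and $\phi'_{CF}=\omega'$ together with~\eqref{eq:hs} give
\[
|f(z)|\le\|\sA^\dagger\phi\|\,\|\sB\phi'\|=\|\sigma^{1/2}\sA\|_2\,\|\sB\,\omega'^{1/2}\|_2\le1 .
\]
For $\operatorname{Re}z=1$, expand in a basis $i,j$ of $R$ and a basis $k,l$ of $F$. The blocks $\sA_{ij}$, $\sB_{kl}$ and $V_{kj}$ act on different systems, so
\[
f(z)=\sum_{i,l}\sum_{k,j}\big\langle\sB_{kl}^\dagger\phi_i\big|V_{kj}^\dagger\big|\sA_{ij}\phi'_l\big\rangle .
\]
The matrix with entry $V_{kj}^\dagger$ in row $k$ and column $j$ is $(V^\Gamma)^\dagger$. We use the Cauchy--Schwarz inequality, the marginals $\phi_C=\omega$ and $\phi'_B=\sigma'$, and~\eqref{eq:hs} to obtain
\[
|f(z)|^2\le\gamma\sum_{i,k,l}\|\sB_{kl}^\dagger\phi_i\|^2\sum_{i,j,l}\|\sA_{ij}\phi'_l\|^2
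=\gamma\,\|\omega^{1/2}\sB\|_2^2\,\|\sA\,\sigma'^{1/2}\|_2^2\le\gamma .
\]
The three-lines theorem yields $|f(s)|^2\le\gamma^s$.
\end{proof}

\begin{theorem}\label{thm:entropy}
Let $(s,p,q)\in[0,1]^3\cup[-1,0]^3$, and let $\mu,\nu$ be weights with $\kappa\ne0$. Then $H_\pi$ is a quantum conditional entropy. On classical states it equals $H_{t,\tau}$, where
\begin{equation}
t=\frac{\kappa}{1+p-q},\qquad\kappa\,\tau=s\,\delta_{\alpha_0}+p\,(1-\alpha)\mu+q\,m(\nu)\,\delta_0,\qquad\alpha_0=\frac{1-q}{1-q+s}. \label{eq:restr}
\end{equation}
Here $(1-\alpha)\mu$ has density $1-\alpha$ with respect to $\mu$. A vanishing denominator gives $t=\pm\infty$, with the sign of $\kappa$, or $\alpha_0=\infty$. The term $s\,\delta_{\alpha_0}$ is omitted if $s=0$.
\end{theorem}

\begin{proof}
Isometric invariance follows from uniqueness in Lemmas~\ref{lm:mean} and~\ref{lm:compl}. Take generic parameters first. By Lemma~\ref{lm:balance} and the case $V=1$ of Lemma~\ref{lm:interp}, every balancing triple has $\theta=\Theta$. Tensor products of balancing triples are balancing, so $\Theta$ is multiplicative.

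Given a transfer, apply Lemma~\ref{lm:mean} to $V$ and to $V^\dagger$. It shows that Lemma~\ref{lm:interp} applies with
\begin{align*}
M&=G_\mu(A|BR)_\psi,& M'&=\gamma^{m(\mu)}G_\mu(A'|B)_{\psi'},\\
N&=\gamma^{m(\nu)}G_\nu(A|C)_\psi,& N'&=G_\nu(A'|CF)_{\psi'} .
\end{align*}
The conclusion is $\gamma^{-q\,m(\nu)}\Theta\le\gamma^{s+p\,m(\mu)}\Theta'$, that is, $\Theta\le\gamma^\kappa\Theta'$. This inequality and multiplicativity extend to $[0,1]^3$ by continuity. There $\kappa>0$, so~\eqref{eq:mono} follows. Theorem~\ref{thm:dual} carries these results over to $[-1,0]^3$. It also carries over continuity, and the identity $\theta=\Theta$ at the duals of generic parameters.

For a classical state $P$, let $d_y$ be the support size of $P_{X|y}$. The solutions of~\eqref{eq:mean} and~\eqref{eq:compl} are diagonal, with entries
\[
M_y=P(y)\exp\int(1-\alpha)H_\alpha(P_{X|y})\dd\mu(\alpha),\qquad\Omega_{xy}=d_y^{\,m(\nu)}
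\]
on the supports. Thus $\chi=\sum\sqrt{w_y(x)}\,|x\rangle|y\rangle|xy\rangle$ with $w_y(x)=M_y^p\,d_y^{\,q\,m(\nu)}P(x,y)^{1-q}$. Put $\Delta=1+p-q=1-b-c$ and $n_y=\|w_y\|_{1/(1-c)}$. For generic parameters and their duals, $\chi$ is balanced by
\[
\theta=\Big(\sum_yn_y^{1/\Delta}\Big)^{\Delta},\qquad\sigma(y)=\Big(\frac{n_y}\theta\Big)^{1/\Delta},\qquad\omega(x,y)=\sigma(y)\Big(\frac{w_y(x)}{n_y}\Big)^{\frac1{1-c}} .
\]
Since $n_y=P(y)^\Delta\exp(\kappa H_\tau(P_{X|y}))$, this gives~\eqref{eq:restr}. Continuity covers the remaining parameters.
\end{proof}

The two cubes contain the data-processing region of~\cite{RGT}. They also produce the following classical entropies, whose parameter ranges are modeled on the admissibility conditions of~\cite{RHT}.

\begin{corollary}\label{cor:cover}
Let $t$ be a nonzero real number and $\tau=w\,\delta_\beta+\tau_0$ a probability measure. Here $\beta\in(1,\infty]$, and $\tau_0$ is a measure on $[0,1)$ with $\bar u=\int\frac\alpha{1-\alpha}\dd\tau_0<\infty$. Then $H_{t,\tau}$ is the classical restriction of a quantum conditional entropy $H_\pi$ in each of these cases:
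\begin{enumerate}
\item[(i)] $w=0$, $t>0$ and $t\bar u\le1$;
\item[(ii)] $w=0$ and $t<0$;
\item[(iii)] $t<0$ and $\bar u+1/|t|<w\beta/(\beta-1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $(s,p,q)=(0,1,1)$ in case (i), and $(0,p,0)$ with $p>-1$ close enough to $-1$ in case (ii). In case (iii), take $s=1/\beta-1$, $p=s/(wt)-1$ and $q=0$. In each case $\lambda=t(1+p-q)/p$ is positive and $\lambda\bar u\le1$. Now use~\eqref{eq:restr} with $\nu=\delta_1$ and $\mu=\lambda(1-\alpha)^{-1}\tau_0+(1-\lambda\bar u)\delta_1$.
\end{proof}

\section{Classification of Dual Pairs}

We call $H_{t,\tau}$ and $H_{t',\tau'}$ a \emph{dual pair} if they are the classical restrictions of some quantum conditional entropy $H$ and of its dual $\widehat H$. For example, \eqref{eq:tbh} provides the pairs with $t=-t'=\frac{1-\alpha}\alpha$, $\tau=\delta_\alpha$ and $\tau'=\delta_{1/\alpha}$ for $0<\alpha\le2$. Our second main result finds all dual pairs. Put
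\[
v(\alpha)=\max\Big\{1,\frac{\alpha}{|1-\alpha|}\Big\},\qquad v(1)=\infty,\qquad v(\infty)=1 .
\]

\begin{theorem}\label{thm:class}
Let $(t,\tau)$ and $(t',\tau')$ be admissible, and labeled so that $t\ge t'$. Then $H_{t,\tau}$ and $H_{t',\tau'}$ form a dual pair if and only if $t'=-t$ and
\begin{equation}
\int_{(1,\infty]}\big(x-v(\beta)\big)_+\dd\tau'(\beta)\le\int_{[0,1]}\big(x-v(\alpha)\big)_+\dd\tau(\alpha)\qquad\text{for all real }x\ge1. \label{eq:order}
\end{equation}
\end{theorem}

We will use that $\tau$ is concentrated on $[0,1]$ whenever $(t,\tau)$ is admissible and $t\ge0$. Indeed, admissibility then gives $(1-\epsilon)\log n\le H_\tau\big((1-\epsilon)u_n\oplus\epsilon u_1\big)$. Each order above one contributes $o(\log n)$. By dominated convergence, $1-\epsilon\le\tau([0,1])$ for every $\epsilon>0$.

\begin{proof}[Proof of necessity]
For unit vectors $\xi\in A'F$ and $\eta\in AR$, a direct computation gives
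\begin{equation}
\big\|(|\xi\rangle\langle\eta|)^\Gamma\big\|^2=\|\xi_{A'}\|\,\|\eta_A\|. \label{eq:rankone}
\end{equation}
Let $Y$ be a fair bit held by both $B$ and $C$, and let $(d_0,d_1)=(1,2)$ and $k_y=2/d_y$. We compare two states. In the first, given $y$, the system $A$ shares $\Phi_{k_y}$ with $B$. In the second, it shares $\Phi_{d_y}$ with $C$. Their entropies $H(A|B)$ are $-\E_{t'}[\log k_Y]$ and $\E_t[\log d_Y]$.

A transfer may depend on $y$: pass a copy of $y$ from $R$ to $F$, which makes $V^\Gamma$ a direct sum. The operators $|\Phi_{d_y}\rangle\langle\Phi_{k_y}|$ turn the first state into the second at cost $1/2$. Conversely, an isometry on $B$ can prepare $\Phi_{k_y}$ on $RB$. Moving $R$ to $A'$ and $A$ to $F$ then turns the second state into the first at cost $k_yd_y=2$. So~\eqref{eq:mono} gives
\[
\E_t[\log d_Y]=\log2-\E_{t'}[\log k_Y]=\E_{-t'}[\log d_Y].
\]
Hence $t=-t'\ge0$.

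For~\eqref{eq:order}, it suffices to treat rational $x\ge1$. Let $n\to\infty$ along integers for which $n^{x-1}$ is an integer, and put $D=n^x$ and $\epsilon=1/n$. Let $\xi\in A_1C$ purify $r=\epsilon u_n\oplus(1-\epsilon)u_1$, and let $\Pi_1,\Pi_2$ project onto the two blocks of $r$. Let
\[
\eta=\sqrt{1-\epsilon}\,\Phi_D\oplus\sqrt\epsilon\,\Phi_1\in A_2R,\qquad e=\eta_{A_2}=(1-\epsilon)u_D\oplus\epsilon u_1 .
\]
Here and in the next display, direct summands are orthogonal on every system. Define contractions from $A_2R$ to a common space $A_3F$ by
\[
V_1=|\Phi_{D/n}\rangle\langle\eta|,\qquad V_2=|\Phi_1\rangle\langle\Phi_D|\oplus|\Phi_D\rangle\langle\Phi_1| .
\]
By~\eqref{eq:rankone}, $\|V_i^\Gamma\|^2=1/D$. Thus $V=\Pi_1\otimes V_1+\Pi_2\otimes V_2$ is a transfer of cost $1/D$ from $\xi\otimes\eta$, with $B$ trivial. It leaves $A'=A_1A_3$ in the state
\[
r'=\epsilon u_D\oplus(1-\epsilon)\epsilon\,u_D\oplus(1-\epsilon)^2u_1 .
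\]
Additivity and~\eqref{eq:mono} give $\log D-H_{\tau'}(e)\le H_\tau(r')-H_\tau(r)$.

Divide this inequality by $\log n$. For $\alpha\le1$ and $u=\frac\alpha{1-\alpha}\in[0,\infty]$, the ratios $H_\alpha(r')/\log n$ and $H_\alpha(r)/\log n$ tend to $(x-u)_+$ and $(1-u)_+$. The difference of these limits is $(x-v(\alpha))_+$. The ratio $H_\beta(e)/\log n$ tends to $x$ for $\beta\le1$, and to $\min\{x,v(\beta)\}$ for $\beta>1$. Dominated convergence yields~\eqref{eq:order}.
\end{proof}

For the converse, assume from now on that both pairs are admissible, that $t=-t'\ge0$, and that~\eqref{eq:order} holds. We first construct the entropy on a special class of states. For a product $\xi\otimes\eta$ of unit vectors $\xi\in A_1C$ and $\eta\in A_2B$, where $A=A_1A_2$, put
\[
h(\xi\otimes\eta)=H_\tau(\xi_{A_1})-H_{\tau'}(\eta_{A_2}).
\]

\begin{lemma}\label{lm:split}
If a transfer of cost $\gamma$ maps such a product $\xi\otimes\eta$ to another one, $\xi'\otimes\eta'$, then $h(\xi\otimes\eta)\le h(\xi'\otimes\eta')+\log\gamma$.
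\end{lemma}

\begin{proof}
Here $\xi\in A_1C$, $\eta\in A_2BR$, $\xi'\in A_1'CF$ and $\eta'\in A_2'B$. Denote their marginals on $A_1,A_2,A_1',A_2'$ by $r,e,r',e'$. Since $\eta_B=\eta'_B$, there is an isometry $W:\operatorname{supp}e'\to A_2R$ with $W\eta'=\eta$. The channel $\Lambda=\tr_R\{W\cdot W^\dagger\}$ maps $e'$ to $e$. For $v\in[1,\infty]$, let
\[
g(v)=\max_\omega\big\{H_{v/(v-1)}(\omega)-H_{v/(v-1)}(\Lambda(\omega))\big\},
\]
where $\omega$ runs over states on $\operatorname{supp}e'$. By compactness, $g$ is continuous on $[1,\infty]$. For $1<v<\infty$, H\"older's inequality gives
\[
g(v)=\sup_{\sigma,\omega}\ v\log\tr\big\{\sigma^{1/v}\Lambda(\omega^{1-1/v})\big\},
\]
with $\sigma$ and $\omega$ ranging over invertible states. The trace is a nonnegative combination of exponentials in $1/v$, so its logarithm is convex in $1/v$. Taking perspectives and the supremum shows that $g$ is convex. Therefore $\bar g=g-g(\infty)$ is a uniform limit of nonnegative combinations of the functions $(x-v)_+$. By~\eqref{eq:order},
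\begin{equation}
\int_{(1,\infty]}\bar g(v(\beta))\dd\tau'(\beta)\le\int\bar g(v(\alpha))\dd\tau(\alpha). \label{eq:a}
\end{equation}

For $\beta<1$ we have $H_\beta(\omega)=\max_\sigma\{H_1(\sigma)-\frac\beta{1-\beta}D(\sigma\|\omega)\}$, where $D$ is the relative entropy and $\sigma$ runs over states on $\operatorname{supp}\omega$. Since $H_1(\sigma)\le H_1(\Lambda(\sigma))+g(\infty)$, data processing for $D$ gives $H_\beta(e')-H_\beta(e)\le g(\infty)$. For $\beta\ge1$ we use the definition of $g$. Integrating,
\begin{equation}
H_{\tau'}(e')-H_{\tau'}(e)\le g(\infty)+\int_{(1,\infty]}\bar g(v(\beta))\dd\tau'(\beta). \label{eq:b}
\end{equation}

Every $\omega$ as above has a purification $K\eta'$ with $K$ acting on $B$. As $K$ commutes with $V$ and $W$, the same $V$ is a transfer from $\xi\otimes WK\eta'$ to $\xi'\otimes K\eta'$. Fix $\alpha\in[0,1)$, and put $u=\frac\alpha{1-\alpha}$, $v=v(\alpha)$ and $\beta=\frac v{v-1}$. Consider $\pi=(1/v,0,1-u/v,\delta_1,\delta_1)$. By Theorem~\ref{thm:entropy}, $H_\pi$ and its dual reduce to $H_\alpha$ and $H_\beta$ when there is no side information. Additivity and~\eqref{eq:mono} for $H_\pi$ give
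\[
H_\alpha(r)-H_\beta(\Lambda(\omega))\le H_\alpha(r')-H_\beta(\omega)+\log\gamma .
\]
We optimize over $\omega$, include $\alpha=1$ by continuity, and integrate:
\begin{equation}
H_\tau(r)-H_\tau(r')\le\log\gamma-g(\infty)-\int\bar g(v(\alpha))\dd\tau(\alpha). \label{eq:c}
\end{equation}
The sum of~\eqref{eq:a}, \eqref{eq:b} and~\eqref{eq:c} is the claim.
\end{proof}

Call a pure state \emph{layered} if, up to local isometries, it is of the form $\psi=\sum_y\sqrt{P(y)}\,\xi_y\otimes\eta_y$. Here the $\xi_y\in A_1C$ are unit vectors with mutually orthogonal marginals on $C$, and the $\eta_y\in A_2B$ are unit vectors with mutually orthogonal marginals on $B$. We put
\[
h(\psi)=\E_t\big[h(\xi_Y\otimes\eta_Y)\big].
\]
Layered states are closed under tensor products, and $h$ is additive on them.

\begin{lemma}\label{lm:layer}
Every transfer of cost $\gamma$ between layered states satisfies $h(\psi)\le h(\psi')+\log\gamma$. In particular, $h$ does not depend on the chosen representation.
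\end{lemma}

\begin{proof}
Absorb the isometries on $A$ and $A'$ into $V$, and write $\psi'=\sum_z\sqrt{P'(z)}\,\xi'_z\otimes\eta'_z$. The label $y$ is read by projectors $\Pi_y$ on $C$, and the label $z$ by projectors $\Pi'_z$ on $B$. All of them commute with $V$ and $V^\dagger$. Hence the vectors
\[
\Pi_y\Pi'_z\psi=\sqrt{P(y,z)}\;\xi_y\otimes\eta_{yz},\qquad\Pi_y\Pi'_z\psi'=\sqrt{P(y,z)}\;\xi'_{yz}\otimes\eta'_z
\]
have equal norms. This defines a joint distribution with marginals $P$ and $P'$, and unit vectors $\eta_{yz}\propto\Pi'_z\eta_y$ and $\xi'_{yz}\propto\Pi_y\xi'_z$. Whenever $P(y,z)>0$, the operator $V$ is a transfer between the two normalized products. Moreover,
\[
(\eta_y)_{A_2}=\sum_zP(z|y)\,(\eta_{yz})_{A_2},\qquad(\xi'_z)_{A_1'}=\sum_yP(y|z)\,(\xi'_{yz})_{A_1'} .
\]

The admissibility inequality also holds for mixtures of density operators, because dephasing them in an eigenbasis of their average cannot decrease any $H_\alpha$. We now use, in this order, admissibility of $(-t,\tau')$, Lemma~\ref{lm:split}, and admissibility of $(t,\tau)$:
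\[
h(\psi)\le\E_t\big[h(\xi_Y\otimes\eta_{YZ})\big]\le\E_t\big[h(\xi'_{YZ}\otimes\eta'_Z)\big]+\log\gamma\le h(\psi')+\log\gamma .\qedhere
\]
\end{proof}

It remains to extend $h$ to all states. We start from a minimal extension, in the spirit of~\cite{GT}, and make it additive by a fixed-point argument.

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:class}]
Pure tripartite states, taken up to local isometries, form a commutative monoid under $\otimes$. Its unit is the trivial state $\mathbf 1$. Let $d(\psi,\psi')$ be the infimum of $\log\gamma$ over all transfers between representatives.

Consecutive transfers compose. An intermediate change of representative on $B$ can be made before the first transfer, one on $C$ can be undone after the second, and one on $A$ can be absorbed into $V_1$. The transposed systems of $V_1$ and $V_2$ are distinct, so $(V_2V_1)^\Gamma=V_2^\Gamma V_1^\Gamma$. Thus $d$ obeys the triangle inequality. Clearly $d(\psi\otimes\chi,\psi'\otimes\chi)\le d(\psi,\psi')$ as well.

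Moving $A$ and all of $B$ into $F$ is a transfer to $\mathbf 1$, and by reversal every state can be reached from $\mathbf 1$. So $d<\infty$, while Theorem~\ref{thm:entropy} shows that $d>-\infty$.

Let $\mathcal K$ be the set of real functions $f$ on the monoid with
\[
f(\mathbf 1)=0,\qquad f(\psi)-f(\psi')\le d(\psi,\psi'),\qquad f(\psi\otimes\zeta)=f(\psi)+h(\zeta)
\]
for all $\psi,\psi'$ and all layered $\zeta$. This set is convex. It is compact under pointwise convergence, since it is closed and $-d(\mathbf 1,\psi)\le f(\psi)\le d(\psi,\mathbf 1)$. We claim that it contains
\[
f_0(\psi)=\sup_{\zeta_1,\zeta_2\text{ layered}}\big\{h(\zeta_1)-h(\zeta_2)-d(\zeta_1,\psi\otimes\zeta_2)\big\}.
\]
Lemma~\ref{lm:layer} gives $f_0(\mathbf 1)=0$. The triangle inequality gives the second condition, and with it finiteness. Regarding $\zeta\otimes\zeta_2$ as a new $\zeta_2$ shows that $f_0(\psi\otimes\zeta)\le f_0(\psi)+h(\zeta)$. Replacing $\zeta_1$ by $\zeta_1\otimes\zeta$ shows the reverse inequality.

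For each state $\chi$, the map $(U_\chi f)(\psi)=f(\psi\otimes\chi)-f(\chi)$ is continuous and affine, and sends $\mathcal K$ into itself. These maps commute, as $U_\chi U_{\chi'}=U_{\chi\otimes\chi'}$. By the Markov--Kakutani theorem, commuting continuous affine self-maps of a nonempty compact convex set in a locally convex space have a common fixed point. A common fixed point $f$ of the $U_\chi$ is additive.

Evaluating $f$ on a purification of $\rho_{AB}$ therefore defines a quantum conditional entropy $H$, which agrees with $h$ on layered states. If $\rho_{AB}$ is classical, its purification is layered with $A_2$ trivial, so $H=H_{t,\tau}$. If $\rho_{AC}$ is classical, its purification is layered with $A_1$ trivial, so $\widehat H=H_{-t,\tau'}$.
\end{proof}

We record three consequences.
\begin{enumerate}
\item Every admissible $H_{t,\tau}$ has a quantum extension. Indeed, $(-t,\delta_0)$ is always admissible, and~\eqref{eq:order} holds when either measure is $\delta_0$.
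\item If $\tau$ is concentrated on $[0,1]$, then $H_\tau$ is concave, so $H_{0,\tau}$ forms a dual pair with itself. Replacing $H$ by $\frac12(H+\widehat H)$ gives a quantum extension of $\sum_yP(y)H_\tau(P_{X|y})$ that satisfies $H(A|B)+H(A|C)=0$ on pure states, just as the von Neumann entropy does.
\item Condition~\eqref{eq:order} does not follow from admissibility. The entropy $H_{-1,\delta_\infty}$ is the negative logarithm of the guessing probability. It forms a dual pair with an admissible $H_{1,\tau}$ exactly when $\tau$ is concentrated on $[0,\frac12]$. This excludes $\tau=\frac12(\delta_0+\delta_{2/3})$, although $(1,\tau)$ is admissible by Corollary~\ref{cor:cover}.
\end{enumerate}

\section{Entropic Uncertainty Relations}

Coles, Colbeck, Yu and Zwolak~\cite{CCYZ} derived uncertainty relations from duality and the data processing of an underlying divergence. Our entropies are not defined through a divergence, but their argument can be phrased as a single transfer.

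\begin{corollary}
Let $H$ be a quantum conditional entropy and $\rho_{ABC}$ a state. Let $X$ and $Z$ be the outcomes of measurements $\{E_x\}$ and $\{E'_z\}$ on $A$, and put $\gamma=\max_{x,z}\|\sqrt{E_x}\sqrt{E'_z}\|^2$. Then
\[
H(X|B)+\widehat H(Z|C)\ge\log\frac1\gamma .
\]
This applies to $H_\pi$ and $H_{\hat\pi}$ in the range of Theorem~\ref{thm:entropy}. If $B$ and $C$ are classical, it gives $H_{t,\tau}(X|B)+H_{-t,\tau'}(Z|C)\ge\log\frac1\gamma$ for all admissible $(t,\tau)$ and $(-t,\tau')$ with $t\ge0$ that satisfy~\eqref{eq:order}.
\end{corollary}

\begin{proof}
Adding a purifying system to $C$ cannot increase $\widehat H(Z|C)$, so we may take $\rho=|\psi\rangle\langle\psi|$. Consider the isometries $J=\sum_x|x\rangle_X|x\rangle_{X'}\otimes\sqrt{E_x}$ and $J'=\sum_z|z\rangle_Z|z\rangle_{Z'}\otimes\sqrt{E'_z}$. The contraction $V=JJ'^\dagger$ maps $J'\psi$ to $J\psi$. With $R=Z'A$ and $F=X'A$, the operator $V^\Gamma$ is a direct sum of the blocks $(\sqrt{E_x}\sqrt{E'_z})^T$. So $V$ has cost $\gamma$, and~\eqref{eq:mono} gives
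\[
-\widehat H(Z|C)=H(Z|BZ'A)_{J'\psi}\le H(X|B)+\log\gamma .\qedhere
\]
\end{proof}

\appendix

\section{Equivalence of the Axioms}\label{app}

A channel $AB\to AB'$ is called \emph{locally balanced} in~\cite{GWBG} if it does not signal from $A$ to $B'$ and maps every operator $1_A\otimes\sigma_B$ to one of the form $1_A\otimes\sigma'_{B'}$. The conditional entropies of~\cite{GWBG} are the additive, locally isometrically invariant functions that do not decrease under these channels, normalized so that $H(A)=\log d$ on $u_d$.

\begin{lemma}
An additive function that is invariant under local isometries satisfies~\eqref{eq:mono} if and only if it is normalized and does not decrease under locally balanced channels.
\end{lemma}

\begin{proof}
Moving $A$ into $F$ and preparing $\Phi_{d'}$ between $A'$ and a further part of $F$ turns $u_d$ into $u_{d'}$ at cost $d/d'$. Hence~\eqref{eq:mono} implies the normalization.

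A channel that does not signal from $A$ to $B'$ is an isometry $J:B\to RB'$ followed by a channel $\mathcal E:AR\to A$~\cite{ESW}. We may assume that the vectors $\langle b'|J|b\rangle$ span $R$. If the channel is locally balanced, linearity and trace preservation then give $\mathcal E(1_A\otimes Z)=\tr\{Z\}1_A$ for all $Z$. For a Stinespring isometry $V$ of $\mathcal E$, this says that $V^\Gamma(V^\Gamma)^\dagger=1$. So $V$ has cost one.

Conversely, consider a transfer of cost $\gamma$. It suffices to treat rational $\gamma$. Tensoring with the transfer from the first paragraph then reduces to $\gamma=1$. With $\mathcal M=\tr_F\{V\cdot V^\dagger\}$, the map
\[
\mathcal D(Z)=\tr\{Z\}1_{A'}-\mathcal M(1_A\otimes Z)
\]
has Choi matrix $1-V^\Gamma(V^\Gamma)^\dagger\ge0$, so it is completely positive.

Enlarge $A$ and $A'$ to spaces $A\oplus K$ and $A'\oplus K'$ of equal dimension, with $|K|\ge|A'|$. Let the channel $\mathcal E$ test whether its input lies in $A$ or in $K$. It applies $\mathcal M$ in the first case and $\mathcal D\circ\tr_K/|K|$ in the second, and places the missing trace in the uniform state on $K'$. Then $\mathcal E(1\otimes Z)=\tr\{Z\}1_{A'}\oplus\lambda1_{K'}$ for some $\lambda$, and trace preservation forces $\lambda=\tr Z$. Hence $\mathcal E\otimes\mathrm{id}_B$ is locally balanced. It maps $\psi_{ABR}$ to $\psi'_{A'B}$, which gives~\eqref{eq:mono}.
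\end{proof}

\end{document}
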